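# Recovering Band-limited Combined Representations from Bursts of Non-negative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited signal corrupted by non-negative errors at unknown locations can be estimated by a linear program. Existing guarantees limit the number or the density of the errors. In this paper, we allow any number of errors and determine how long their bursts may be. For trigonometric polynomials of degree $n$, recovery is exact whenever the gaps between clean samples are shorter than the Nyquist spacing $\pi/n$. This constant is optimal, and the same gap condition guarantees a positive quadrature rule of degree $n$. We then allow one longer gap and find the exact trade-off between the two longest gaps. As a consequence, the two longest positivity arcs of a non-zero polynomial with zero mean have total length at least $2\pi/(n+1)$, which strengthens a theorem of Babenko. Finally, we consider clean samples added at random. With probability tending to one, recovery begins at the very sample that removes the last gap of length at least $2\pi/(n+1)$. This happens after $n(\ln n+\ln\ln n+O(1))$ samples, with a Gumbel limit law.

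## 1. Introduction

Let $n\ge1$ and $M>2n$, and consider the model

$$\mathbf y=\boldsymbol\alpha+\mathbf D\boldsymbol\beta,\quad\text{where }\boldsymbol\alpha\ge0. \tag{1}$$

The columns of $\mathbf D\in\mathbb R^{M\times(2n+1)}$ are the functions $1,\cos kx,\sin kx$, $1\le k\le n$, sampled at $x_i=2\pi i/M$. This is the combined representation of Ramamurthy, Thiagarajan and Spanias [1], with spikes as the non-negative dictionary and with the support of the general coefficients known. The corresponding non-negative basis pursuit (NN-BP) program of [1, Section 3.2] is

$$\min_{\boldsymbol\alpha,\boldsymbol\beta}\ \mathbf 1^T\boldsymbol\alpha\quad\text{subject to}\quad\mathbf y=\boldsymbol\alpha+\mathbf D\boldsymbol\beta,\ \ \boldsymbol\alpha\ge0. \tag{2}$$

Among the band-limited signals lying below the data, it selects one with the largest mean.

A sample is *clean* if $\alpha_i=0$. A *burst* is a maximal cyclic run of samples that are not clean. The thresholds in [1] bound the total number of corrupted samples, and in this setting they are the same as for errors of unknown sign. However, a clean sample constrains the solution of (2) no matter how many of its neighbors are corrupted. We therefore ask: *if the number of bursts is unlimited, how long may they be?*

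### 1.1. Applications

Saturation noise of known sign is the image recovery example in [1], and we return to it in Section 5. The model (1) also describes non-negative spectral peaks on a smooth baseline. Furthermore, the dual certificates of (2) are quadrature rules with positive weights, so our results apply to numerical integration from scattered nodes.

### 1.2. Prior Work

For the model (1), the coherence bounds of [1, 2] allow fewer than $M/(4n+2)$ corrupted samples in total. Exact $L^1$ recovery of band-limited signals goes back to Logan [3]. Donoho and Logan [4] replaced the total size of the corrupted set by its local density; see [5] for extensions. These results do not use the sign of the errors. Without the sign constraint, $\ell_1$ minimization cannot guarantee recovery once half of the samples are corrupted, as a constant error shows. Saturated Gaussian measurements are studied in [6], and kernel conditions for non-negative recovery in [7].

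The duality between one-sided approximation and positive quadrature is classical [8, 9]. Babenko [10] proved that a trigonometric polynomial of degree $n$ with zero mean is non-negative on a set of measure at least $2\pi/(n+1)$. In our setting, this governs the total size of a corrupted set that can always be removed.

For scattered nodes, Marcinkiewicz–Zygmund inequalities give positive quadrature when all gaps are below $c/n$ for a small constant $c$ [11]. We have not found the best constant in the literature. Gaps below $\pi/n$ are known to give stable sampling in $L^2$ [12] and, by a theorem of Beurling, in $L^\infty$ [13]. These results do not provide positive quadrature weights. Indeed, interpolatory weights can be negative on slightly perturbed uniform grids [14].

For random nodes, the general convex hull bounds of [15] place the required number between orders $n$ and $n^2$. Gap conditions give the order $n\ln n$, without the leading constant.

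### 1.3. Contributions

In Section 2, we show that (2) succeeds whenever the longest burst $r$ satisfies $2n(r+1)<M$. This is sharp to within one sample. The condition can hold with only $2n+1$ clean samples, a number that is necessary even when their locations are known. The main step reduces an arbitrary pattern of gaps to an autocorrelation.

In Section 3, we give the best possible condition in terms of the two longest gaps, and a local condition that allows many long gaps. In Section 4, we use these to determine the phase transition for random clean samples. Section 5 treats images. The results are analytical, and no simulations are used.

### 1.4. Notation

The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathcal T_n$ is the space of real trigonometric polynomials of degree at most $n$. We write $\langle p\rangle$ for the mean of $p$, $\|p\|_1=\langle|p|\rangle$ and $p^+=\max(p,0)$. The *gaps* of a non-empty closed set $\mathcal C\subset\mathbb T$ are the components of its complement. We set $\gamma_n=2\pi/(n+1)$.

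For $p\in\mathcal T_n$, the average over any equispaced grid of more than $n$ points equals $\langle p\rangle$. We also use $\|p\|_\infty\le(2n+1)\|p\|_1$, and Bernstein's inequality $\|p'\|\le n\|p\|$ in $L^1$ and $L^\infty$ [16].

## 2. Bursts of Bounded Length

**Definition 1.** A non-empty closed set $\mathcal C\subset\mathbb T$ is *$n$-rigid* if $p=0$ is the only $p\in\mathcal T_n$ such that $p\le0$ on $\mathcal C$ and $\langle p\rangle\ge0$.

**Lemma 2.1.** *A subset $\mathcal C$ of the sampling grid is $n$-rigid if and only if (2) uniquely recovers every pair $(\boldsymbol\alpha,\boldsymbol\beta)$ in which $\boldsymbol\alpha\ge0$ vanishes on $\mathcal C$. Any finite set $\mathcal C$ is $n$-rigid if and only if $|\mathcal C|>2n$ and there are weights $w_x>0$ with $\sum_{x\in\mathcal C}w_xp(x)=\langle p\rangle$ for all $p\in\mathcal T_n$.*

*Proof.* The feasible points of (2) are obtained by adding to the signal some $p\in\mathcal T_n$ with $p(x_i)\le\alpha_i$ for all $i$. This lowers the objective by $M\langle p\rangle$, so rigidity implies unique recovery. Conversely, if $p$ violates rigidity, recovery fails for $\alpha_i=p^+(x_i)$.

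If $|\mathcal C|\le2n$, some $p\ne0$ vanishes on $\mathcal C$, and one of $\pm p$ violates rigidity. Otherwise, rigidity says that the subspace $\{(p|_{\mathcal C},-\langle p\rangle):p\in\mathcal T_n\}$ contains no non-zero non-positive vector. By Stiemke's theorem of the alternative, this holds exactly when the subspace is orthogonal to a strictly positive vector. ∎

The main result of this section is stated next and proved in Section 2.1.

**Theorem 2.2.** *Suppose that all gaps of $\mathcal C$ have length at most $\delta<\pi/n$. For every $p\in\mathcal T_n$ with $p\le0$ on $\mathcal C$, there is $P\in\mathcal T_n$ such that*

$$|p|\le P\quad\text{and}\quad\cos(n\delta/2)\,\langle P\rangle\le-\langle p\rangle. \tag{3}$$

*In particular, $\mathcal C$ is $n$-rigid.*

The zeros of $\sin nx$ show that gaps of length $\pi/n$ cannot be allowed.

For $0\le t<2\pi$, define

$$g_{t,c}(x)=\cos\frac t2-\cos(x-c)=2\sin\frac{x-c-t/2}{2}\,\sin\frac{x-c+t/2}{2}. \tag{4}$$

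This function is negative exactly on the open arc $I$ of length $t$ centered at $c$, and we also denote it by $g_I$. The following lemma is a version of the classical Markov–Lukács representation [8].

**Lemma 2.3.** *Suppose that the gaps of $\mathcal C$ are shorter than $\pi$, and that $p\in\mathcal T_n$ satisfies $p\le0$ on $\mathcal C$. Then $-p$ is a non-negative combination of products of $n$ factors from $\mathcal T_1$. In each product, every factor is either non-negative or equal to $g_I$ for a gap $I$, and no gap is used twice.*

*Proof.* Assume $p\ne0$, and let $J_1,\dots,J_m$ be the components of $\{p>0\}$. Their endpoints are zeros of $p$, and an endpoint shared by two of them is a multiple zero. Hence $m\le n$ and $-p=s\prod_jg_{J_j}$ with $s\in\mathcal T_{n-m}$. Comparing signs gives $s\ge0$. By the Fejér–Riesz theorem, $s$ is a positive multiple of a product of $n-m$ non-negative elements of $\mathcal T_1$.

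Each $J_j$ lies in a gap. For a gap $I=(a,b)$, put $A=\sin\frac{x-a}2$ and $B=\sin\frac{x-b}2$. For $a\le z\le b$,

$$\sin\frac{b-a}2\,\sin\frac{x-z}2=A\sin\frac{b-z}2+B\sin\frac{z-a}2 .$$

Suppose that $I$ contains $l$ of the arcs $J_j$. By (4), the product of their factors is a non-negative combination of the monomials $A^iB^{2l-i}$. Each monomial is a product of $l$ factors chosen from $A^2$, $B^2$ and $AB=g_I/2$, with the last used at most once. ∎

We now make all the arcs equally long. Replacing factors one at a time by extreme ones is the multi-affine reasoning familiar from the Grace–Walsh–Szegő theorem [16].

**Lemma 2.4.** *Let $0\le\delta<\pi$. Every non-negative element of $\mathcal T_1$, and every $g_{t,c}$ with $t\le\delta$, is a non-negative combination of functions $g_{\delta,c'}$. A product of $m$ functions $g_{\delta,c_j}$ has the form*

$$q(x-\tfrac\delta2)\,q(x+\tfrac\delta2)=\sum_{k,l}q_k\bar q_l\cos\frac{(k+l)\delta}2\;e^{i(k-l)x}, \tag{5}$$

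*where $q=\sum_kq_ke^{ikx}$ is real and $k$ ranges over $-\frac m2,-\frac m2+1,\dots,\frac m2$.*

*Proof.* Each function in the first statement equals $a+\operatorname{Re}(be^{ix})$ with $a\ge|b|\cos(\delta/2)$. Unless it is zero, we may scale it so that $a=\cos(\delta/2)$. Then $|b|\le1$, so $b$ is a convex combination of two points of the unit circle. Those points correspond to functions $g_{\delta,c'}$.

For the second statement, take $q=\prod_j\sqrt2\sin\frac{x-c_j}2$ and use (4). The expansion (5) holds for every real $q$ with these frequencies. It follows by expanding $q(x+\delta/2)\overline{q(x-\delta/2)}$ and averaging over $\pm\delta$. ∎

### 2.1. Proof of Theorem 2.2

By Lemmas 2.3 and 2.4, $-p$ is a non-negative combination of functions (5) with $m=n$. Such combinations preserve (3), so it suffices to consider $-p=q(x-\delta/2)q(x+\delta/2)$. Put

$$P=\tfrac12\left[q(x-\delta/2)^2+q(x+\delta/2)^2\right].$$

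Then $P\in\mathcal T_n$, $|p|\le P$ and $\langle P\rangle=\sum|q_k|^2$. Since $|k|\delta\le n\delta/2<\pi/2$, equation (5) gives

$$-\langle p\rangle=\sum_k|q_k|^2\cos k\delta\ge\cos(n\delta/2)\,\langle P\rangle .\qquad∎$$

### 2.2. Exact and Approximate Recovery

**Corollary 2.5.** *Suppose that every burst has at most $r$ samples, where $2n(r+1)<M$. Then (2) uniquely recovers $(\boldsymbol\alpha,\boldsymbol\beta)$. If $\mathbf y$ contains additional noise bounded entrywise by $\epsilon$, and (2) is applied to $\mathbf y+\epsilon\mathbf 1$, every solution $\hat{\boldsymbol\beta}$ satisfies*

$$\frac1M\sum_i\big|(\mathbf D\hat{\boldsymbol\beta}-\mathbf D\boldsymbol\beta)_i\big|\le2\epsilon\left(1+\sec\frac{\pi n(r+1)}M\right).$$

*Proof.* The gaps of the clean set are at most $\delta=2\pi(r+1)/M<\pi/n$, which gives the first claim. In the noisy case, the true $\boldsymbol\beta$ remains feasible. The error polynomial $p$ therefore has $\langle p\rangle\ge0$, and $p\le2\epsilon$ on the clean set. Apply (3) to $p-2\epsilon$ and average over the grid. ∎

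Recovery fails when the corrupted samples are those with $\sin nx_i>0$. These form bursts of at most $\lceil M/2n\rceil$ samples, whereas the corollary covers $r\le\lceil M/2n\rceil-2$. When $2n$ divides $M$, these bursts have $M/2n-1$ samples, and the threshold is exact.

## 3. Bursts of Unequal Length

We now allow some gaps to exceed the Nyquist spacing.

### 3.1. One Long Burst

Let $\mathcal J=\{-\frac{n-1}2,-\frac{n-1}2+1,\dots,\frac{n-1}2\}$. For $0\le\delta<\pi/n$, define

$$\lambda_n(\delta)=\max_{\mathbf v\in\mathbb R^{\mathcal J}\setminus\{0\}}\frac{\sum_{k,k+1\in\mathcal J}\cos\big((k+\frac12)\delta\big)\,v_kv_{k+1}}{\sum_{k\in\mathcal J}\cos(k\delta)\,v_k^2}. \tag{6}$$

All the cosines in (6) are positive. The number $\lambda_n(\delta)\ge0$ is the largest eigenvalue of an explicit $n\times n$ tridiagonal matrix.

**Theorem 3.1.** *Let $0\le\delta\le\Delta<2\pi$. Consider the closed sets whose gaps are at most $\delta$, except for one gap that is at most $\Delta$. All these sets are $n$-rigid if and only if*

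$$\delta<\pi/n\quad\text{and}\quad\cos(\Delta/2)>\lambda_n(\delta). \tag{7}$$

*Under (7), every $p\in\mathcal T_n$ that is non-positive on such a set satisfies*

$$-\langle p\rangle\ge\tfrac12\big(\cos(\Delta/2)-\lambda_n(\delta)\big)\cos\frac{(n-1)\delta}2\;\|p\|_1. \tag{8}$$

*Proof.* Assume (7), which forces $\Delta<\pi$. In each product of Lemma 2.3, single out the factor of the exceptional gap, or any factor if that gap is not used. Expand this factor by Lemma 2.4 at length $\Delta$, and expand the others at length $\delta$. Then $-p$ is a non-negative combination of translates of functions

$$f=g_{\Delta,0}(x)\,q(x-\delta/2)\,q(x+\delta/2),$$

where $q$ is real with frequencies in $\mathcal J$. By (5),

$$\langle f\rangle=\cos\frac\Delta2\sum_k\cos(k\delta)|q_k|^2-\sum_k\cos\big((k+\tfrac12)\delta\big)\operatorname{Re}(q_k\bar q_{k+1}). \tag{9}$$

Using (6) with $v_k=|q_k|$, we obtain

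$$\langle f\rangle\ge\big(\cos(\Delta/2)-\lambda_n(\delta)\big)\sum_k\cos(k\delta)|q_k|^2.$$

Since $\|f\|_1\le2\sum|q_k|^2$, summing over the combination proves (8), and hence rigidity.

For the converse, if $\delta\ge\pi/n$ we use the zeros of $\sin nx$. Suppose then that $\delta<\pi/n$ and $\cos(\Delta/2)\le\lambda_n(\delta)$. The maximizers of (6), together with zero, form a linear space. This space is closed under taking absolute values and under $k\mapsto-k$. There is therefore a maximizer with $v_k=v_{-k}$.

The function $q=\sum v_ke^{ikx}$ is real. By (9), the corresponding $p=-f\ne0$ has $\langle p\rangle\ge0$. Thus

$$\mathcal C=\{p\le0\}\setminus(-\Delta/2,\Delta/2)$$

is not $n$-rigid. It contains $\pm\Delta/2$. At any point $x$ of another gap, $q(x-\delta/2)q(x+\delta/2)<0$, so $q$ has a zero $c$ with $|x-c|<\delta/2$. Since $p(c\pm\delta/2)=0$ and $p>0$ throughout that gap, its length is at most $\delta$. ∎

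For example, when $n=2$ the second condition in (7) is $\cos(\Delta/2)\cos(\delta/2)>1/2$. For general $n$, we have an explicit bound.

**Lemma 3.2.** *Let $\omega=\pi/(n+1)$ and $0\le\delta<\omega$. Then*

$$\lambda_n(\delta)\le\cos\omega\cos\frac\delta2+\frac\delta\omega\sin\omega\sin\frac\delta2\le1-\frac{\omega^2}2+\frac{3\delta^2}8+\frac{\omega^4}4. \tag{10}$$

*Proof.* See Appendix A. ∎

**Corollary 3.3.** *A set with a gap of length at least $\gamma_n$ is not $n$-rigid. A set whose two longest gaps have total length less than $\gamma_n$ is $n$-rigid.*

*Proof.* For the first claim, center the gap at zero. Take the classical extremal polynomial $p=(\cos x-\cos\omega)q^2$, where $q=\sum_{k\in\mathcal J}\cos(k\omega)e^{ikx}$. It is non-positive outside $(-\omega,\omega)$. Its mean is zero by (9) with $\delta=0$, because $q_{k-1}+q_{k+1}=2q_k\cos\omega$ for $k\in\mathcal J$.

For the second claim, $\Delta+\delta<2\omega$ implies $\delta<\omega$. Then (10) gives $\lambda_n(\delta)\le\cos(\omega-\delta/2)<\cos(\Delta/2)$. ∎

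Taking $\mathcal C=\{p\le0\}$ for a non-zero $p$ with zero mean shows that its two longest positivity arcs have total length at least $2\pi/(n+1)$. Babenko's theorem [10] gives this bound for the sum over all the arcs.

### 3.2. Many Separated Long Bursts

A random set near the phase transition has many gaps longer than $\pi/n$, but few of them are close together. We first treat one such group of gaps.

**Lemma 3.4.** *Let $\pi/(\nu+1)\le\sigma\le10^{-8}$. Let the three longest gaps of $\mathcal C$ have lengths $t_1\gamma_\nu\ge t_2\gamma_\nu\ge t_3\gamma_\nu$, with missing gaps counted as zero. Suppose that*

$$t_1\le1-20\sigma^2\quad\text{and}\quad t_1+t_2+t_3\le1+\sigma.$$

*Then $\langle p\rangle\le-\nu^{-5}\|p\|_1$ for every $p\in\mathcal T_\nu$ with $p\le0$ on $\mathcal C$.*

*Proof.* See Appendix B. ∎

From now on, let $u_n=(\ln n)^{-3/2}$ and $\sigma_n=(\ln n)^{-4/5}$.

**Theorem 3.5.** *For all sufficiently large $n$, a set $\mathcal C$ is $n$-rigid if*

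*(a) every gap has length at most $(1-u_n)\gamma_n$, and*

*(b) any three or fewer gaps that meet a common arc of length $(\ln n)^4/n$ have total length at most $(1+\sigma_n/2)\gamma_n$.*

*Proof.* Put $k=\lfloor n/(\ln n)^3\rfloor$, $l=\lceil5\ln n\rceil$ and $W=e\pi/k$. Let $F$ be the multiple of

$$\left(\frac{\sin(kx/2)}{k\sin(x/2)}\right)^{2l}$$

with mean one. Its degree is $m=l(k-1)=O(n/(\ln n)^2)$. The displayed function has maximum one, so its mean is at least $1/(2m+1)$. It is at most $e^{-2l}\le n^{-10}$ for $W\le|x|\le\pi$. Hence $F\le n^{-9}$ there.

Let $p\in\mathcal T_n$ be non-positive on $\mathcal C$. Set $\nu=n+m$ and $\eta=n^{-9}\|p\|_\infty$. For each $z$, the polynomial $pF(\cdot-z)-\eta\in\mathcal T_\nu$ is non-positive on

$$\mathcal C_z=\mathcal C\cup\{x:\operatorname{dist}(x,z)\ge W\}.$$

We have $\gamma_n/\gamma_\nu=1+O((\ln n)^{-2})$, $\sigma_n^2=o(u_n)$ and $2W\le(\ln n)^4/n$. Thus (a) and (b) imply that $\mathcal C_z$ satisfies Lemma 3.4 with $\sigma=\sigma_n$. It follows that

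$$\langle pF(\cdot-z)\rangle\le-\nu^{-5}\langle|p|F(\cdot-z)\rangle+2\eta.$$

Averaging over $z$ gives

$$\langle p\rangle\le\big(-\nu^{-5}+2(2n+1)n^{-9}\big)\|p\|_1,$$

which is negative unless $p=0$. ∎

## 4. Phase Transition Characteristics

Draw grid points independently and uniformly, and let $\mathcal C_N$ be the set given by the first $N$ draws. These samples are clean, while all the others may carry arbitrary non-negative errors. We also allow $M=\infty$, meaning that the points are uniform on $\mathbb T$.

Let $N_{\rm rec}$ be the first $N$ for which $\mathcal C_N$ is $n$-rigid. Let $N_{\rm gap}$ be the first $N$ for which all its gaps are shorter than $\gamma_n$. By Corollary 3.3, $N_{\rm rec}\ge N_{\rm gap}$.

**Theorem 4.1.** *Let $n\to\infty$ with $M/(n\ln n)\to\infty$. Then $\Pr(N_{\rm rec}=N_{\rm gap})\to1$, and for every real $c$,*

$$\Pr\big(N_{\rm rec}\le n(\ln n+\ln\ln n+c)\big)\to\exp(-e^{-c}).$$

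For the proof, let $\Xi_N$ consist of the first $N$ of a sequence of independent uniform points on $\mathbb T$. We obtain $\mathcal C_N$ by rounding to the nearest grid point, which changes each spacing by at most $2\pi/M$. Fix $c$, and put

$$N_0=\lfloor n(\ln n+\ln\ln n+c)\rfloor,\qquad u'=u_n+(n+1)/M=o(1/\ln n).$$

**Lemma 4.2.** *With probability tending to one, both of the following hold.*

*(i) No $\Xi_N$ with $N\ge N_0$ has a gap whose length lies in $[(1-u')\gamma_n,(1+u')\gamma_n]$.*

*(ii) Any three or fewer gaps of $\Xi_{N_0}$ that meet a common arc of length $2(\ln n)^4/n$ have total length at most $(1+\sigma_n/4)\gamma_n$.*

*Proof.* See Appendix C. ∎

### 4.1. Proof of Theorem 4.1

Assume (i) and (ii). Suppose that $N\ge N_0$ and that all gaps of $\mathcal C_N$ are shorter than $\gamma_n$. The gaps of $\Xi_N$ are then shorter than $(1+u')\gamma_n$. By (i), they are shorter than $(1-u')\gamma_n$. Hence $\mathcal C_N$ satisfies condition (a) of Theorem 3.5.

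Any three gaps of $\Xi_N$ lie in at most three gaps of $\Xi_{N_0}$, and rounding adds only $o(\sigma_n\gamma_n)$ to their total length. Thus (ii) gives condition (b), and $\mathcal C_N$ is $n$-rigid. In particular, $N_{\rm rec}=N_{\rm gap}$ whenever (i) and (ii) hold and $N_{\rm gap}\ge N_0$.

Let $2\pi G_N$ be the longest gap of $\Xi_N$. Lévy's theorem on the largest uniform spacing [17] states that

$$\Pr(NG_N-\ln N\le x)\to\exp(-e^{-x}).$$

Since $N_0/(n+1)-\ln N_0\to c$, this and (i) give $\Pr(N_{\rm gap}\le N_0)\to\exp(-e^{-c})$. Consequently,

$$\limsup\Pr(N_{\rm rec}\ne N_{\rm gap})\le\exp(-e^{-c}).$$

Letting $c\to-\infty$ proves the first claim, and the second follows. ∎

## 5. Application in Image Recovery

Consider an $M_1\times M_2$ image spanned by the discrete cosine transform (DCT) atoms $\cos kx\cos ly$, where $0\le k\le n_1$, $0\le l\le n_2$ and $n_1,n_2\ge1$. The pixels lie at $x=\pi(i+\frac12)/M_1$ and $y=\pi(j+\frac12)/M_2$.

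Call a subset of $\{0,\dots,M-1\}$ *$n$-dense* if $M>n$ and each run of missing indices has length $r$ with $n(r+1)<M$. A run touching the boundary is counted at twice its length. After even reflection, such a set has all its gaps below $\pi/n$.

**Corollary 5.1.** *Call a row good if its clean pixels are $n_1$-dense. If the good rows are $n_2$-dense, then (2), with these DCT atoms as $\mathbf D$, uniquely recovers the image.*

*Proof.* Let $p(x,y)$ be the error of a solution, and let $m(y)$ be its mean in $x$. Both are even in each variable, and $\langle m\rangle\ge0$ by optimality. On each good row, Theorem 2.2 gives $m(y)\le0$, with equality only if $p(\cdot,y)=0$.

The reflected good rows form an $n_2$-rigid set, so $m=0$. Hence $p$ vanishes on every good row. Applying rigidity to $\pm p(x,\cdot)$ gives $p=0$. ∎

The row structure cannot, for general spectra, be replaced by Beurling's covering condition. For a symmetric convex spectrum $K$ with polar $K^\circ$, that condition asks that $\mathcal C+\rho K^\circ$ cover the space for some $\rho<\pi/2$. It guarantees stable sampling [13], but it does not guarantee positive quadrature.

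To see this, take

$$p(x)=5-\Big|\sum_{j=1}^5e^{ix_j}\Big|^2,$$

which is a function on $\mathbb T^5$ modulo the diagonal. It has mean zero, and the convex hull of its spectrum has polar $K^\circ=\{h:|h_i-h_j|\le1\text{ for all }i,j\}$.

Given $x$, averaging over $\theta$ provides a direction with $\sum_j|\sin(x_j-\theta)|\ge10/\pi$. Replacing $\theta$ by $\theta+\pi$ if necessary, we also have $\sum_j\cos(x_j-\theta)\ge0$. Rotate every $x_j$ toward $\theta$ by an angle $\varphi$. The modulus of the sum becomes at least $(10/\pi)\sin\varphi$, which exceeds $\sqrt5$ for some $\varphi<\pi/4$. Thus $\{p<0\}$ satisfies the covering condition with $\rho=2\varphi$. No non-negative weights on this set integrate both $1$ and $p$ exactly.

## 6. Conclusions

For band-limited signals with errors of known sign, short gaps between clean samples guarantee recovery regardless of the number of errors. The sharp uniform gap threshold is $\pi/n$, and Theorem 3.1 gives the exact allowance for one longer gap. For random clean samples, a single gap of length $2\pi/(n+1)$ is asymptotically the only obstruction. Our results assume that a band containing the spectrum is known. Sharp burst thresholds for an unknown sparse spectrum, and the sharp covering radius for scattered clean pixels in two dimensions, are not determined here.

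## Appendix A. Proof of Lemma 3.2

Let $v_k=\cos(k\omega)/\cos(k\delta)$. This is positive on $\mathcal J$ and vanishes at $k=\pm(n+1)/2$. Put $h(x)=\tan(x\delta)\cos(x\omega)$. Writing $(k\pm\frac12)\delta=(k\pm1)\delta\mp\delta/2$, we obtain, for $k\in\mathcal J$,

$$\cos\big((k+\tfrac12)\delta\big)v_{k+1}+\cos\big((k-\tfrac12)\delta\big)v_{k-1}=2\cos\tfrac\delta2\cos\omega\cos k\omega+\sin\tfrac\delta2\,\big[h(k+1)-h(k-1)\big]. \tag{A.1}$$

For $|x|<(n+1)/2$, the assumption $\delta<\omega$ gives

$$h'(x)=\cos(x\omega)\Big[\delta+\tan(x\delta)\big(\delta\tan(x\delta)-\omega\tan(x\omega)\big)\Big]\le\delta\cos(x\omega).$$

Therefore $h(k+1)-h(k-1)\le2(\delta/\omega)\sin\omega\cos k\omega$. If $\Lambda$ denotes the middle expression in (10), then (A.1) is at most $2\Lambda\cos(k\delta)v_k$.

For any real vector $\mathbf a$,

$$a_ka_{k+1}\le\frac12\left(a_k^2\frac{v_{k+1}}{v_k}+a_{k+1}^2\frac{v_k}{v_{k+1}}\right).$$

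Substituting this in the numerator of (6) proves $\lambda_n(\delta)\le\Lambda$.

Finally, with $r=\delta/\omega$,

$$\Lambda=\frac{1+r}2\cos\Big(\omega-\frac\delta2\Big)+\frac{1-r}2\cos\Big(\omega+\frac\delta2\Big).$$

The weighted mean of the squared arguments is $\omega^2-3\delta^2/4$, and both arguments are at most $3\omega/2$. The second inequality in (10) follows from $\cos t\le1-t^2/2+t^4/24$. ∎

## Appendix B. Proof of Lemma 3.4

Write $L=\nu+1$, $\omega=\pi/L$ and $\gamma=2\omega$.

**Case 1: $t_2\le\frac12-2\sigma$.** We claim that

$$1-t_1^2-3t_2^2\ge8\sigma^2.$$

For $t_2\le2\sigma$, this follows from $t_1\le1-20\sigma^2$. Otherwise, use $t_1\le1+\sigma-t_2$. The concave function $1-(1+\sigma-t)^2-3t^2$ equals $2\sigma-13\sigma^2$ at $t=2\sigma$, and $3\sigma-21\sigma^2$ at $t=\frac12-2\sigma$. Both values exceed $8\sigma^2$, which proves the claim.

With $\Delta=t_1\gamma$ and $\delta=t_2\gamma<\omega$, Lemma 3.2 gives

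$$\cos(\Delta/2)-\lambda_\nu(\delta)\ge\frac{\omega^2}2(1-t_1^2-3t_2^2)-\frac{\omega^4}4\ge3\omega^4.$$

Also $\cos((\nu-1)\delta/2)\ge\sin\omega\ge2\omega/\pi$. By (8), $-\langle p\rangle\ge(3\omega^5/\pi)\|p\|_1\ge\nu^{-5}\|p\|_1$.

**Case 2: $t_2>\frac12-2\sigma$.** Here $t_1<\frac12+3\sigma$ and $t_3<5\sigma$. We will sample $p$ on two equispaced grids that nearly avoid the two longest gaps. Put

$$A=L\|p\|_1,\qquad B=\|p\|_\infty,\qquad E=(-L\langle p\rangle)^+,\qquad S_a=\sum_{j=0}^{L-1}|p(a+j\gamma)|.$$

*Interpolation.* If $s=|\sin(L(a-b)/2)|>0$, then

$$sB\le S_a+S_b. \tag{B.1}$$

To prove this, let $V(x)=\sin\frac{L(x-a)}2\sin\frac{L(x-b)}2$. Its zeros $z$ are the points of the two grids, and $|V'(z)|=Ls/2$. The periodic function $p/V$ has at most simple poles and tends to zero as $x\to\pm i\infty$. Hence

$$\frac{p(x)}{V(x)}=\sum_z\frac{p(z)}{2V'(z)}\cot\frac{x-z}2.$$

Indeed, the difference of the two sides is bounded and entire, and its limits at $\pm i\infty$ are opposite. Since $|V(x)\cot\frac{x-z}2|\le L$ for real $x$, (B.1) follows.

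*Short gaps.* The polynomial $p$ is non-positive at the endpoints of any gap $I$. Comparison with its linear interpolant gives $p\le\frac{|I|}4\int_I|p''|$ on $I$. Each gap contains at most one point of a given grid. Thus the sum of $p^+$ over the grid points outside the two longest gaps is at most

$$\frac{5\sigma\gamma}4\cdot2\pi\nu^2\|p\|_1\le50\sigma A. \tag{B.2}$$

The two longest gaps contribute at most $2B$. Averaging over all shifts of the grid and using $|p|=2p^+-p$, we obtain

$$A\le4B+100\sigma A+E. \tag{B.3}$$

*Choice of the grids.* After a translation and possibly a reflection, the centers of the two longest gaps are congruent modulo $\gamma$ to $\gamma/4$ and $(\frac34-u)\gamma$, where $0\le u\le\frac12$. Their half-lengths are at most $(\frac14+\frac32\sigma)\gamma$. Take $a=0$, and choose $b$ and $\varepsilon$ as follows.

- If $u\ge\sqrt\sigma$, take $b=-u\gamma$ and $\varepsilon=\frac32\sigma$. Then $s=\sin\pi u\ge2\sqrt\sigma$.
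- If $u<\sqrt\sigma$, take $b=\gamma/2$ and $\varepsilon=\frac32\sigma+\sqrt\sigma$. Then $s=1$.

In both cases, $s\ge\sqrt\sigma$ and $\varepsilon/s\le2\sqrt\sigma$. A point of either grid that lies in one of the two longest gaps is within $\varepsilon\gamma$ of an endpoint. By Bernstein's inequality, $p^+\le2\pi\varepsilon B$ there.

The sum of $p$ over either grid is $L\langle p\rangle$. Together with (B.2), this gives

$$S_a,\ S_b\le8\pi\varepsilon B+100\sigma A+E.$$

By (B.1), $B\le32\pi\sqrt\sigma B+200\sqrt\sigma A+2E/\sqrt\sigma$. Since $\sigma\le10^{-8}$, it follows that

$$B\le400\sqrt\sigma A+4E/\sqrt\sigma.$$

Substitution in (B.3) yields $A\le\frac12A+17E/\sqrt\sigma$. Hence $-\langle p\rangle\ge(\sqrt\sigma/34)\|p\|_1\ge\nu^{-5}\|p\|_1$. ∎

## Appendix C. Proof of Lemma 4.2

Measure lengths as fractions of the circle, and put $h=1/(n+1)$. The implied constants may depend on $c$.

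**(i)** Among $N$ uniform points, the spacing on a given side of a given point has density $(N-1)(1-s)^{N-2}$. It lies in $[(1-u')h,(1+u')h]$ with probability at most

$$\pi_N=2u'hN\,e^{-(N-2)(1-u')h}.$$

Since $u'\ln n\to0$, we have $\pi_{N_0}=O(u'/n)$ and $\sum_{N>N_0}\pi_N=O(u')$.

Every gap under consideration is either present at time $N_0$, or is one of the two gaps created by a later point. The probability that (i) fails is therefore at most

$$N_0\pi_{N_0}+2\sum_{N>N_0}\pi_N=O(u'\ln n)=o(1).$$

**(ii)** An arc of the stated length contains $O((\ln n)^5)$ points in expectation. Let $J=\lceil(\ln n)^6\rceil$. A Chernoff bound, applied to $O(n)$ overlapping arcs of twice that length, shows that with probability $1-o(1)$ every such arc contains fewer than $J$ points. It then suffices to examine the at most $N_0J^2$ triples that lie among $J$ consecutive spacings.

The spacings, listed cyclically from the first point drawn, are exchangeable. A specified triple has total length greater than $s=(1+\sigma_n/4)h$ with probability

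$$\Pr\big(\mathrm{Bin}(N_0-1,s)\le2\big)=O\big((N_0s)^2e^{-N_0s}\big).$$

The union bound is at most $(\ln n)^{O(1)}\exp\big(-\tfrac14(\ln n)^{1/5}\big)$, which tends to zero. ∎
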